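# Periodic control is asymptotically optimal for the extremes of reversible chains with non-negative spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model of Ferreira, Martins and Temido, a stationary sequence is recorded surely at the multiples of $T$ and with probability $p$ elsewhere, and lost values are imputed by a running maximum. We ask whether the controls could be better placed. Suppose that the underlying sequence is a function of a reversible Markov chain with non-negative spectrum, or a limit of such sequences. We prove a finite sample inequality that compares every control schedule with the periodic one. Under condition $D(u_n)$, it shows that the periodic schedule asymptotically maximises, among schedules of density at most $1/T$, the probability of recording an exceedance of normalized levels. When the underlying and periodically controlled sequences have extremal indices, it also maximises the extremal index, with an explicit penalty for irregular gaps. Neither reversibility nor the spectral condition can simply be dropped. As an application, for $0<\alpha\le1$ the equidistant grid maximises the Pickands constant among all sets of a given density.

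**Résumé :** Pour une fonction d'une chaîne de Markov réversible à spectre positif, et sous la condition $D(u_n)$, nous montrons que le contrôle de période $T$ maximise asymptotiquement, parmi les calendriers de densité au plus $1/T$, la probabilité d'enregistrer un dépassement de niveaux normalisés. Nous en déduisons des résultats sur l'indice extrémal et, pour $0<\alpha\le1$, sur les constantes de Pickands.

## 1. Introduction and preliminary results

A device that fails at random may lose the very observations that matter, and imputation from past records cannot restore an extreme event that was never seen. One protection is to check the device at chosen instants. Ferreira, Martins and Temido (2019) modelled a system checked every $T$ instants and computed the extremal index of its output.

Their paper belongs to a line of work on extremes under sub-sampling and failures (Robinson and Tawn 2000; Martins and Ferreira 2004; Hall and Hüsler 2006), continued by Ferreira and Ferreira (2022). In these works the observation mechanism is given. Here we treat it as a choice: *if one instant in $T$ can be controlled, should the controls be periodic?*

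Let $\{X_n\}_{n\ge0}$ be stationary with continuous distribution function (d.f.) $F$, and put $\overline F=1-F$. Fix $p\in[0,1[$ and an integer $T\ge2$. A *schedule* is a set $S$ of non-negative integers containing $0$. The instants of $S$ are always recorded. Every other instant is recorded with probability $p$, independently of the others and of $\{X_n\}$. With $s(n)=\max(S\cap[0,n])$, define

$$
Y^S_n=\begin{cases}X_n,& n\text{ recorded},\\ \max\{X_i:\ s(n)\le i<n,\ i\text{ recorded}\},&\text{otherwise.}\end{cases}
$$

For positive $X_n$ and $S=S_T:=\{0,T,2T,\dots\}$, this is the model of Ferreira *et al.* (2019). The maximum $M_n(S)=\bigvee_{i=0}^nY^S_i$ is the largest value recorded in $[0,n]$.

Levels $u_n$ are *normalized* if $n\overline F(u_n)\to\tau_X\in\,]0,\infty[$. Following the usual definition for non-stationary sequences (Hüsler 1986), put

$$
\tau_n(S)=\sum_{i=0}^{n-1}P(Y_i^S>u_n),\qquad \theta_n(S)=-\frac{\log P(M_n(S)\le u_n)}{\tau_n(S)} .
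$$

The limit $\theta(S)$ of $\theta_n(S)$, when it exists, is the extremal index of $\{Y^S_n\}$. For $S_T$ it is the index $\theta_Y$ of Ferreira *et al.*

The points of $(S\cap[0,n])\cup\{n\}$ divide $[0,n]$ into $N$ gaps, of lengths $g_1,\dots,g_N$. We call $S$ *admissible* if $\limsup_n N/n\le1/T$. The schedule may depend on $n$.

The answer to our question depends on the underlying sequence.

**Example 1.1.** Let $F$ be symmetric about $0$, $\lambda\in\,]0,1[$ and $\kappa=\pm1$. With probability $\lambda$ put $X_{n+1}=\kappa X_n$, and otherwise draw $X_{n+1}$ afresh from $F$. Take $p=0$ and $T=2$, and compare $S_2$ with $S'=\{0,1,4,5,8,9,\dots\}$.

The fresh draws cut time into independent segments. Given the segments, one of them has no recorded exceedance of $u>0$ with probability $1-c\overline F(u)$. For $\kappa=1$, $c$ is the indicator that the segment contains a control. For $\kappa=-1$, $c$ is the number of parities among its controls. Counting the last control of each segment (of each parity, if $\kappa=-1$), the law of large numbers gives

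$$
\theta(S_2)=\frac{1-\lambda^2}{2},\qquad
\theta(S')=\begin{cases}(2-\lambda-\lambda^3)/4<\theta(S_2),&\kappa=1,\\ (1-\lambda^4)/2>\theta(S_2),&\kappa=-1.\end{cases}
$$

Both chains are reversible, but the second has the negative eigenvalue $-\lambda$. This suggests the following hypothesis.

**Condition (R).** Either $X_n=\varphi(\xi_n)$, where $\{\xi_n\}$ is a stationary Markov chain with marginal law $\pi$ whose transition operator $\Pi$ is self-adjoint and positive semidefinite on $L^2(\pi)$, or $\{X_n\}$ is a limit of such sequences in finite-dimensional distributions.

The state space and the measurable function $\varphi$ are arbitrary, so $\{X_n\}$ need not be Markovian.

In Example 1.1 with $\kappa=1$, each gap contributes separately and Jensen's inequality settles the matter. In general $P(M_n(S)\le u)$ couples all the gaps. Even spacing is known to be optimal for convex pair interactions (Hubbard 1978) and for multimodular costs (Hajek 1985). Those results hold at every density, whereas at a fixed level the corresponding statement is false here (Example 2.2).

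For Brownian motion, the error of the sampled maximum is known for equidistant points (Asmussen *et al.* 1995) and for random points (Calvin and Glynn 1997). The closest matrix inequalities we know are those of Cohen *et al.* (1982) and Altenberg (2013), the latter also under a sign condition on the spectrum. We know of no earlier result that compares the periodic schedule with all others for the maxima of such a class of sequences.

Section 2 proves the finite sample comparison. Section 3 applies it to high levels, to the extremal index and to Pickands constants. It also treats, by a separate argument, the two non-reversible examples of Ferreira *et al.*

## 2. Control schedule comparison

Fix a level $u$, and suppose first that $X_n=\varphi(\xi_n)$ as in (R). Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and put

$$
q=\mathbf 1_{\{\varphi\le u\}},\qquad d=(1-p+pq)^{1/2},\qquad Kf=d\,\Pi(df).
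$$

The operator $K$ has a non-negative kernel, is self-adjoint and positive semidefinite, and satisfies $1-p\le K1\le1$.

Given the chain, an instant $i$ shows no recorded exceedance with probability $q(\xi_i)$ if $i\in S$, and $d^2(\xi_i)$ otherwise. Since $dq=q$, for $n\in S$ we get

$$
P(M_n(S)\le u)=\langle 1,\;qK^{g_1}qK^{g_2}\cdots qK^{g_N}q\rangle. \tag{2.1}
$$

Let $\mathcal B$ be the set of measurable functions bounded above and below by positive constants, so that $K\mathcal B\subset\mathcal B$. For a bounded probability density $\nu$ with respect to $\pi$, define

$$
H(\nu)=\langle\nu,\log\nu\rangle,\qquad I_g(\nu)=\sup_{f\in\mathcal B}\Big\langle\nu,\log\frac{f}{K^gf}\Big\rangle,\quad g=0,1,2,\dots
$$

This is the functional of Donsker and Varadhan (1975) for the kernel $K^g$, and part b) below is a form of their lower bound. The sum $I_g+H$ is the dual form of an entropic transport cost, whose dependence on time was studied for diffusions by Conforti and Tamanini (2021). The key point for us is part a).

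**Lemma 2.1.**

**a)** *The sequence $g\mapsto I_g(\nu)$ is finite, non-negative and concave, with $I_0(\nu)=0$.*

**b)** *If $\nu=q\nu$ and $n\in S$, then*
$$\log P(M_n(S)\le u)\ge-H(\nu)-\sum_{k=1}^NI_{g_k}(\nu).$$

**Proof.** For $f\in\mathcal B$ we have the Gibbs identity

$$
\sup_{h\in\mathcal B}\{\langle\nu,\log h\rangle-\log\langle h,f\rangle\}=H(\nu)-\langle\nu,\log f\rangle. \tag{2.2}
$$

Indeed, Jensen's inequality gives "$\le$", and $h=(\nu+\varepsilon)/f$ approaches equality as $\varepsilon\downarrow0$.

**a)** Clearly $I_0=0$, and the choice $f=1$ gives $I_g\ge0$. Applying (2.2) to $K^gf$,

$$
C_g:=I_g(\nu)+H(\nu)=\sup_{f,h\in\mathcal B}\{\langle\nu,\log(fh)\rangle-\log\langle h,K^gf\rangle\}. \tag{2.3}
$$

The Cauchy–Schwarz inequality for the symmetric measure $\pi(dx)K^g(x,dy)$ gives

$$
\langle\sqrt{fh},K^g\sqrt{fh}\rangle=\iint\sqrt{f(x)h(y)}\,\sqrt{h(x)f(y)}\;\pi(dx)K^g(x,dy)\le\langle h,K^gf\rangle .
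$$

So replacing both $f$ and $h$ by $\sqrt{fh}$ does not decrease the expression in (2.3), and

$$
C_g=\sup_{h\in\mathcal B}\{2\langle\nu,\log h\rangle-\log\langle h,K^gh\rangle\}. \tag{2.4}
$$

Since $\Pi^g$ is positive semidefinite and fixes the constants, for $h\in\mathcal B$ we have

$$
\langle h,K^gh\rangle\ge(1-p)^g\langle h,\Pi^gh\rangle\ge(1-p)^g\langle h,1\rangle^2 .
$$

By (2.2) and (2.4), it follows that $C_g\le2H(\nu)-g\log(1-p)<\infty$.

For $g\ge1$ we use Cauchy–Schwarz again, now for the positive semidefinite form $\langle\cdot,K^{g-1}\cdot\rangle$ and the functions $h$ and $Kf$:

$$
\langle h,K^gf\rangle^2\le\langle h,K^{g-1}h\rangle\,\langle f,K^{g+1}f\rangle .
$$

Hence, by (2.3), for all $f,h\in\mathcal B$,

$$
2C_g\ge\big\{2\langle\nu,\log h\rangle-\log\langle h,K^{g-1}h\rangle\big\}+\big\{2\langle\nu,\log f\rangle-\log\langle f,K^{g+1}f\rangle\big\}.
$$

Taking suprema and using (2.4) gives $2C_g\ge C_{g-1}+C_{g+1}$.

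**b)** For $0<\varepsilon<1$, let $q_\varepsilon=q\vee\varepsilon$, $f_N=q_\varepsilon$ and $f_{k-1}=q_\varepsilon K^{g_k}f_k$. These functions belong to $\mathcal B$, and $\langle\nu,\log q_\varepsilon\rangle=0$. Therefore

$$
\langle\nu,\log f_{k-1}\rangle\ge\langle\nu,\log f_k\rangle-I_{g_k}(\nu).
$$

Summing over $k$, and using (2.2) with $h=1$, we get

$$\log\langle1,f_0\rangle\ge\langle\nu,\log f_0\rangle-H(\nu)\ge-H(\nu)-\sum_kI_{g_k}(\nu).$$

As $\varepsilon\downarrow0$, $\langle1,f_0\rangle$ tends to (2.1). $\square$

We shall choose $\nu$ from the periodic schedule and use it to bound every other schedule. Put

$$
z_k=P(M_{kT}(S_T)\le u),\qquad \delta_m=\max_{0\le k\le m}\,(z_{2k}-z_k^2).
$$

Thus $\delta_m\ge0$ measures the dependence between the maxima of two adjacent blocks. The proof identifies $z_{2k}-z_k^2$ with a variance, which is an instance of reflection positivity (Fröhlich *et al.* 1978).

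**Theorem 2.1.** *Let $\{X_n\}$ satisfy (R), and let $u\in\mathbb R$ and $m\ge1$ be such that $z_m>0$. For every schedule $S$ and every $n\ge1$,*

$$
P(M_n(S)\le u)\ \ge\ \frac{z_m^{\,\max\{N,\,n/T\}/m}}{1+4\delta_m/z_m^2}. \tag{2.5}
$$

*In particular, if $n=mT$ and $N\le m$, then*

$$
P(M_n(S)>u)\le P(M_n(S_T)>u)+\sqrt{\delta_m}.
$$

**Proof.** Each probability in (2.5) is a finite mixture of probabilities $P(X_i\le u,\ i\in J)$ with $J$ finite. As $F$ is continuous, (2.5) passes to limits in finite-dimensional distributions, so we may assume $X_n=\varphi(\xi_n)$. We may also assume $n\in S$, since adding $n$ leaves $N$ unchanged and cannot increase the left side.

Let $h_k=(qK^Tq)^kq$. Then $0\le h_k\le q$ and, by (2.1) and self-adjointness,

$$
\langle1,h_k\rangle=z_k,\qquad\langle h_j,h_k\rangle=z_{j+k}.
$$

Consider the measures

$$
\Lambda(dx_0,\dots,dx_m)=\pi(dx_0)\prod_{k=1}^mK^T(x_{k-1},dx_k),\qquad \Lambda^*=\frac1{z_m}\prod_{k=0}^mq(x_k)\;\Lambda .
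$$

Then $\Lambda^*$ is a probability measure, under which $x_k$ has density $\nu_k=h_kh_{m-k}/z_m$. Since $\nu_0=\nu_m$, we may define

$$
\nu=\frac1m\sum_{k=1}^m\nu_k=\frac1m\sum_{k=0}^{m-1}\nu_k .
$$

This density is bounded and satisfies $\nu=q\nu$.

We first bound $I_T(\nu)$. For $f\in\mathcal B$, integration in $x_m,\dots,x_1$ in turn, followed by Jensen's inequality for $\Lambda^*$, gives

$$
1=\int\prod_{k=1}^m\frac{f(x_k)}{K^Tf(x_{k-1})}\,d\Lambda\ \ge\ z_m\exp\Big(m\Big\langle\nu,\log\frac f{K^Tf}\Big\rangle\Big).
$$

Hence $I_T(\nu)\le-m^{-1}\log z_m$.

By Lemma 2.1 a), $I_g(\nu)$ has a supporting line at $T$: we have $I_g(\nu)\le a+bg$ for all $g\ge0$, with $a+bT=I_T(\nu)$. Since $I_g(\nu)\ge0$ for all $g$, both $a$ and $b$ are non-negative. Therefore

$$
\sum_{k=1}^NI_{g_k}(\nu)\le aN+bn\le\max\{N,n/T\}\,I_T(\nu)\le-\frac{\max\{N,n/T\}}m\log z_m. \tag{2.6}
$$

It remains to bound $H(\nu)$. For $k\le m$ we have $\|h_k-z_k\|^2=z_{2k}-z_k^2\le\delta_m$. The mean $z_m$ of $h_kh_{m-k}$ is its best constant approximation, so

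$$
\|h_kh_{m-k}-z_m\|\le\|h_kh_{m-k}-z_kz_{m-k}\|\le\|h_k-z_k\|+\|h_{m-k}-z_{m-k}\|\le2\sqrt{\delta_m}.
$$

Thus $\|\nu-1\|\le2\sqrt{\delta_m}/z_m$, and Jensen's inequality gives

$$H(\nu)\le\log\|\nu\|^2\le\log(1+4\delta_m/z_m^2).$$

Together with (2.6) and Lemma 2.1 b), this proves (2.5). The last assertion follows from $4\delta_mz_m/(z_m^2+4\delta_m)\le\sqrt{\delta_m}$. $\square$

**Remark 1.** Let $n\to\infty$ and then $m\to\infty$ in (2.5). Under (R) alone, for every fixed level $u$ and every admissible $S$,

$$
\liminf_n\frac1n\log P(M_n(S)\le u)\ \ge\ \limsup_n\frac1n\log P(M_n(S_T)\le u). \tag{2.7}
$$

So the probability of recording no exceedance has its best exponential rate of decay under periodic control.

### 2.1 Examples

**Example 2.1 (sequences satisfying (R)).**

1. A stationary reversible Markov process in continuous time, observed at the integers. Here $\Pi$ is the square of a self-adjoint operator.
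2. A stationary Markov chain for which $X_0,X_1$ are i.i.d. given a latent variable $V$, since then $\langle f,\Pi f\rangle=E[E(f(X_0)\mid V)^2]$. A positive stable $V$ gives the logistic chain considered by Smith (1992).
3. Any function of finitely many independent chains of the kind in (R), since tensor products preserve positivity. One of them may be i.i.d. noise.
4. A stationary Gaussian sequence with correlations $\int_{[0,1]}\lambda^n\mu(d\lambda)$, for a probability measure $\mu$. If $\mu$ has finite support, the sequence is a sum of independent AR(1) chains covered by item 1. The general case is a limit, and includes sequences with long memory.

**Example 2.2 (the period must be an integer).** At density $11/21$, the most evenly spread schedule repeats one gap of length $1$ and ten of length $2$. We show that (2.7) can fail under (R) with this schedule in place of $S_T$. The competitor repeats the gaps $2,2,2,2,2,2,1,2,2,1,3$.

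Arrange eight states on a line as $0',0,1',1,2',2,3',3$, with basis vectors $e_x$. Let $(y_0,\dots,y_3)=(0,-1,-1,-6)$ and $t>1$. For the seven neighbouring pairs $(i,j')$ put

$$
w_{ij}=t^{-51/2}e_i+t^{(y_j+1)/2}e_{j'},\qquad G=t^{-34}e_3e_3^\top+\sum w_{ij}w_{ij}^\top .
$$

If $\rho$ and $\psi$ are the Perron root and vector of $G$, then $\Pi(x,y)=G(x,y)\psi(y)/(\rho\psi(x))$ is reversible and positive semidefinite. Let $X_n$ be the indicator that $\xi_n$ is a primed state, plus i.i.d. uniform noise on $]0,1[$. Take $u=1$ and $p=0$.

Let $G_g$ be the restriction of $t^{50}G^g$ to the unprimed states. As $t\to\infty$, the non-zero entries of $G_1,G_2,G_3$ are of the order of powers of $t$, with respective exponents

$$
\begin{pmatrix}-1&&&\\&-1&&\\&&-1&\\&&&16\end{pmatrix},\quad
\begin{pmatrix}0&-1&&\\-1&-1&-1&\\&-1&-1&-6\\&&-6&-6\end{pmatrix},\quad
\begin{pmatrix}1&-1&&\\-1&-1&-1&\\&-1&-1&-11\\&&-11&-11\end{pmatrix}.
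$$

By (2.1), it suffices to compare the spectral radii of $G_1G_2^{10}$ and $G_2^6G_1G_2^2G_1G_3$. The first is at least $1$, because the path from $3$ down to $0$ and back contributes the exponent $16-8-8=0$ to a diagonal entry.

For the second, apply $G_3,\ G_1,\ G_2^2,\ G_1,\ G_2^6$ in turn to the vector with exponents $(0,-1,-2,-8)$. The exponents become

$$
(1,-1,-2,-13),\quad(0,-2,-3,3),\quad(0,-1,-2,-9),\quad(-1,-2,-3,7),\quad(-1,-2,-3,-9).
$$

Each coordinate has been multiplied by $O(1/t)$, so the second radius is $O(1/t)$. For large $t$ the irregular schedule has a strictly better exponential rate.

## 3. Extremal behaviour

Recall condition $D(u_n)$ of Leadbetter (1974). Let $\alpha_{n,\ell}$ be the supremum of

$$
\Big|P\Big(\bigvee_{i\in J\cup J'}X_i\le u_n\Big)-P\Big(\bigvee_{i\in J}X_i\le u_n\Big)P\Big(\bigvee_{i\in J'}X_i\le u_n\Big)\Big|
$$

over $J,J'\subset\{0,\dots,n\}$ with $\min J'-\max J\ge\ell$. The condition requires $\alpha_{n,\ell_n}\to0$ for some $1\le\ell_n=o(n)$.

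We use it through the usual block argument. Take $k$ successive subintervals of $[0,n]$, which may share endpoints, and let $E_j$ be the event that the $j$th has no recorded exceedance of $u_n$. Delete the first $\ell_n$ instants of each interval and condition on the recorded instants, which are independent across the shortened intervals. For every schedule this gives

$$
\Big|P\Big(\bigcap_{j=1}^kE_j\Big)-\prod_{j=1}^kP(E_j)\Big|\le k\big(\alpha_{n,\ell_n}+2\ell_n\overline F(u_n)\big). \tag{3.1}
$$

**Theorem 3.1.** *Let $\{X_n\}$ satisfy (R) and let $S$ be admissible.*

**a)** *If $D(u_n)$ holds for normalized levels $u_n$, then*

$$
\limsup_n\big\{P(M_n(S)>u_n)-P(M_n(S_T)>u_n)\big\}\le0. \tag{3.2}
$$

**b)** *If $\{X_n\}$ is strongly mixing, then*

$$
\limsup_n\ \sup_{u\in\mathbb R}\big\{P(M_n(S)>u)-P(M_n(S_T)>u)\big\}\le0 .
$$

**Proof.** **a)** Take $m=[n/(2T)]$ and $u=u_n$. By passing to subsequences, we may assume $z_m\to z$. If $z=0$, then $P(M_n(S_T)\le u_n)\le z_m\to0$ and there is nothing to prove.

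Let $z>0$. By (3.1) with two intervals, and stationarity,

$$
\max_{k\le m}|z_{2k}-z_k^2|\to0. \tag{3.3}
$$

Hence $\delta_m\to0$ and $P(M_n(S_T)\le u_n)\le z_{2m}\to z^2$. The exponent in (2.5) tends to $2$, so $\liminf P(M_n(S)\le u_n)\ge z^2$.

**b)** It suffices to prove (3.2) for arbitrary levels $u_n$, and thus to prove (3.3) when $z_m\to z>0$. Let $\gamma(\ell)$ be the strong mixing coefficients. For fixed $j$, looking only at $j$ controls spaced $[m/j]T$ apart gives

$$z_m\le F^j(u_n)+j\gamma([m/j]T).$$

So $\liminf F(u_n)\ge z^{1/j}$ for every $j$, that is, $\overline F(u_n)\to0$. The argument for (3.1) bounds the left side of (3.3) by $2\gamma(\ell)+4\ell\overline F(u_n)$ for every fixed $\ell$, and (3.3) follows. $\square$

**Remark 2.** Example 1.1 with $\kappa=-1$ shows that reversibility alone is not enough. A non-negative spectrum alone is not enough either. Let $X_n=Z_n\vee Z_{n-2}$, with $Z_n$ i.i.d. unit Fréchet. This is a function of the chain $(Z_n,Z_{n-1},Z_{n-2})$, whose spectrum is $\{0,1\}$. For $p=0$, the schedule $S_2$ sees half of the $Z_n$ and $S'$ sees all of them, so $\theta(S_2)=1/4$ and $\theta(S')=1/2$.

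We say that $\{X_n\}$ has extremal index $\theta_X$ if $P(\bigvee_{i=0}^nX_i\le u_n)\to e^{-\theta_X\tau_X}$. Under $D(u_n)$, (3.1) then gives, for fixed $k$ and any interval $J$ of length $\sim n/k$,

$$
P\Big(\bigvee_{i\in J}X_i>u_n\Big)\to1-e^{-\theta_X\tau_X/k}. \tag{3.4}
$$

The moving maxima and ARMAX examples of Ferreira *et al.* (2019) are not reversible, but they satisfy the hypothesis of the next theorem. It says that each cluster is asymptotically a single run of exceedances.

**Theorem 3.2.** *Suppose that $D(u_n)$ holds for normalized levels, that $\{X_n\}$ has extremal index $\theta_X$, and that $nP(X_0\le u_n<X_1)\to\theta_X\tau_X$. Then (3.2) holds for every admissible $S$.*

**Proof.** Let $r_n(S)$ be the expected number of maximal runs of exceedances in $[0,n]$ that contain a recorded instant. Split $[0,n]$ into $k$ blocks of length $\sim n/k$. In a given block, let $W$ count the runs and $W'$ those with a recorded instant. By (3.4) and the hypothesis,

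$$
0\le EW'-P(W'\ge1)\le EW-P(W\ge1)\to\frac{\theta_X\tau_X}k-1+e^{-\theta_X\tau_X/k}=O(k^{-2}).
$$

Moreover $P(W'\ge1)\le\tau_X/k+o(1)$, and the sum of $EW'$ over the blocks is $r_n(S)+o(1)$. Using (3.1) and letting $k\to\infty$, we obtain

$$-\log P(M_n(S)\le u_n)=r_n(S)+o(1).$$

Let $\omega_l\le\overline F(u_n)$ be the probability that a given interval of $l$ instants in $[1,n-1]$ is a maximal run. Let $N_l(S)$ be the number of these $n-l$ intervals that meet $S$. Then

$$
r_n(S)=\sum_{l=1}^{n-1}\omega_l\Big\{(n-l)\big(1-(1-p)^l\big)+(1-p)^lN_l(S)\Big\}+o(1).
$$

For $l\ge T$ we have $N_l(S)\le n-l=N_l(S_T)$. For $l<T$ we have $N_l(S)\le lN\le N_l(S_T)+o(n)$. Hence $r_n(S)\le r_n(S_T)+o(1)$. $\square$

For the extremal index a second effect works in the same direction: irregular gaps produce more imputed copies of each large value. We measure irregularity by

$$
v(S)=\sup_{L}\ \liminf_n\ \frac1n\sum_{k=1}^N(g_k-T)^2\,\mathbf 1_{\{g_k\le L\}} .
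$$

If $S$ repeats a finite pattern of gaps with mean $T$ and variance $\sigma^2$, then $v(S)=\sigma^2/T$.

**Theorem 3.3.** *Assume the hypotheses of Theorem 3.1 a) or of Theorem 3.2. Suppose that $\{X_n\}$ has extremal index $\theta_X$, and that $\tau_n(S_T)\to\tau$ and $\theta_n(S_T)\to\theta_Y$. Then every admissible $S$ satisfies*

$$
\limsup_n\theta_n(S)\ \le\ \frac{\tau\,\theta_Y}{\tau+\frac12\,p(1-p)\,\theta_X\tau_X\,v(S)}\ \le\ \theta_Y . \tag{3.5}
$$

**Proof.** By (3.2), $\limsup\{-\log P(M_n(S)\le u_n)\}\le\tau\theta_Y$. It remains to bound $\tau_n(S)$ from below.

Let $a_j$ be the value of $P(Y_i^S>u_n)$ when $i-s(i)=j$. Then $a_0=a_1=\overline F(u_n)$ and

$$a_j=p\overline F(u_n)+(1-p)P(M_{j-1}(\{0\})>u_n),\qquad j\ge1.$$

Consequently, for $j\ge1$,

$$
a_{j+1}-a_j\ge p(1-p)\beta_j,\qquad\text{where }\ \beta_j=P\Big(\bigvee_{i=0}^{j-1}X_i\le u_n<X_j\Big).
$$

By stationarity, $\beta_j$ is non-increasing in $j$. Fix $L\ge T$. Decomposing at the first exceedance, the left side of (3.4) is at most $L\overline F(u_n)+|J|\beta_L$. Letting $n\to\infty$ and then $k\to\infty$ gives

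$$\liminf_n n\beta_L\ge\theta_X\tau_X.$$

Put $A(g)=a_0+\dots+a_{g-1}$, $b=(a_{T-1}+a_T)/2$ and $c=p(1-p)\beta_L$. The increments $a_{j+1}-a_j$ are non-negative, and at least $c$ for $1\le j\le L$. Summing them on either side of $T$ yields, for all $g\ge1$,

$$
A(g)\ge A(T)+b(g-T)+\frac c2(g-T)^2\mathbf 1_{\{g\le L\}} .
$$

Since $\tau_n(S)=\sum_kA(g_k)$, we get

$$
\tau_n(S)\ge\frac nTA(T)+\Big(b-\frac{A(T)}T\Big)(n-NT)+\frac c2\sum_{k=1}^N(g_k-T)^2\mathbf 1_{\{g_k\le L\}} .
$$

The first term tends to $\tau\ge\tau_X>0$. The second has non-negative lower limit, because $0\le b-A(T)/T=O(1/n)$ and $S$ is admissible. As $L$ is arbitrary,

$$\liminf_n\tau_n(S)\ge\tau+\tfrac12p(1-p)\theta_X\tau_Xv(S).\qquad\square$$

**Remark 3.** At most $n/L$ gaps are longer than $L$. So $v(S)>0$ whenever the number of gaps different from $T$ is eventually at least a positive multiple of $n$. If $p\,\theta_X\theta_Y>0$, every such schedule is strictly worse than the periodic one in (3.5).

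**Example 3.1 ($\{X_n\}$ i.i.d.).** Let $S$ repeat a finite pattern of gaps with mean $T$ and variance $\sigma^2$. A fraction $p+(1-p)/T$ of the instants is recorded, and $na_j\to\tau_X(1+p(1-p)(j-1))$ for $j\ge1$. Hence

$$
\theta(S)=\frac{1+(T-1)p}{T+\frac12p(1-p)\big((T-1)(T-2)+\sigma^2\big)} ,
$$

and the first inequality in (3.5) is an equality. For $T=3$ and $\sigma=0$ this is the value $(1+2p)/(3+p(1-p))$ found by Ferreira *et al.*

Theorem 2.1 needs no mixing, so it also applies when the dependence grows with the level. Let $B_\alpha$ be a fractional Brownian motion with variance $|t|^\alpha$. For a finite set $\Gamma\subset[0,\infty[$ and a step $\eta>0$, put

$$
\mathcal H(\Gamma)=E\max_{t\in\Gamma}e^{\sqrt2B_\alpha(t)-t^\alpha},\qquad\mathcal H_k=\mathcal H(\{0,\eta,\dots,k\eta\}).
$$

The discrete Pickands constant is $\mathcal H_\alpha^\eta=\lim_k\mathcal H_k/(k\eta)$.

We need Pickands' lemma (Pickands 1969; Piterbarg 1996, Lemma 6.1). If $\zeta$ is a standard stationary Gaussian process with correlation $e^{-|t|^\alpha}$, and $\Gamma\ni0$ is finite, then

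$$
P\Big(\max_{t\in\Gamma}\zeta(u^{-2/\alpha}t)>u\Big)\sim\mathcal H(\Gamma)\,P(\zeta(0)>u),\qquad u\to\infty. \tag{3.6}
$$

**Theorem 3.4.** *Let $0<\alpha\le1$, $\eta>0$ and $m\ge1$. If $\Gamma\subset[0,m\eta]$ has at most $m-1$ points in $]0,m\eta[$, then*

$$
\mathcal H(\Gamma)\le\mathcal H_m+4\max_{0\le k\le m}(2\mathcal H_k-\mathcal H_{2k}). \tag{3.7}
$$

*Consequently,*

$$
\lim_{L\to\infty}\frac1L\sup\big\{\mathcal H(\Gamma):\ \Gamma\subset[0,L],\ |\Gamma|\le L/\eta\big\}=\mathcal H_\alpha^\eta . \tag{3.8}
$$

**Proof.** We may add $0$ and $m\eta$ to $\Gamma$. By dominated convergence, $\mathcal H(\Gamma)$ is continuous in the points of $\Gamma$. We may therefore assume $\Gamma=(\eta/T)S$ for some integer $T\ge2$ and some schedule $S$.

Put $X_i=\zeta(u^{-2/\alpha}i\eta/T)$. For $\alpha\le1$, the function $e^{-t^\alpha}$ is the Laplace transform of a probability measure on $[0,\infty[$. Hence $\{X_i\}$ satisfies (R), by item 4 of Example 2.1.

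Apply (2.5) with $p=0$ and $n=mT$, so that $N\le m$. Writing $\varepsilon=P(\zeta(0)>u)$, (3.6) gives, as $u\to\infty$,

$$
P(M_n(S)\le u)=1-\varepsilon\mathcal H(\Gamma)+o(\varepsilon),\qquad z_k=1-\varepsilon\mathcal H_k+o(\varepsilon).
$$

In particular $\delta_m=\varepsilon\max_{k\le m}(2\mathcal H_k-\mathcal H_{2k})+o(\varepsilon)$. Comparing the terms of order $\varepsilon$ in (2.5) proves (3.7).

Since $\mathcal H_k=k\eta\mathcal H^\eta_\alpha+o(k)$, the maximum in (3.7) is $o(m)$. Taking $m=[L/\eta]+1$ gives the upper bound in (3.8). The grid $\{0,\eta,\dots,(m-2)\eta\}$ gives the lower bound. $\square$

**Remark 4.** By (3.8), $\eta\mapsto\mathcal H_\alpha^\eta$ is non-increasing for every $0<\alpha\le1$. Bisewski and Jasnovidov (2021) raised this monotonicity question, and proved strict decrease for $\alpha=1$ and $\alpha=2$ from explicit formulas. Our argument does not apply to $\alpha>1$, where $e^{-t^\alpha}$ is not such a Laplace transform, and we leave (3.8) open in that range.
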